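# Misra–Gries meets Coresets: deterministic clustering summaries of polynomial size for streams of any length

Claude

*Autonomous unpublished manuscript*

We give a deterministic data stream algorithm that maintains a $(k,\varepsilon)$-coreset, with an additive offset, for $k$-means and $k$-median in $\mathbb R^d$. The coreset has $k\cdot(d\log(2k)/\varepsilon)^{O(1)}$ points, whatever the length of the stream and the spread of the input. Summaries can be merged arbitrarily often without loss in size or accuracy. The result holds for every norm and every fixed power $z\ge1$ of the distance.

For high-dimensional Euclidean data we derive two variants. The first is a mergeable cost sketch for $k$-means and $k$-median with $k^2d\cdot(\log(2kd)/\varepsilon)^{O(1)}$ numbers. The second is a streaming $k$-means coreset with $(k/\varepsilon)^{O(1)}$ points, maintained with $O(kd/\varepsilon^2)+(k/\varepsilon)^{O(1)}$ real numbers.

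All bounds concern the memory kept between updates. An update uses exhaustive search and does not run in polynomial time.

## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the input points to their nearest centers. When the points arrive in a stream, one keeps a small weighted set that approximates the cost of every choice of centers. Such a set is called a *coreset*.

The heuristic BIRCH [22] has the behavior one would like from such a summary. It is deterministic, it processes one point at a time, and its memory is fixed before the stream begins. However, it has no quality guarantee. Fichtenberger, Gillé, Schmidt, Schwiegelshohn and Sohler [12] designed BICO to supply one. Their size bound is $O(k\log n\cdot\varepsilon^{-(d+2)})$ for $n$ points in constant dimension $d$. It grows with the stream and is exponential in $d$. Their experiments, in up to 128 dimensions, use only $200k$ points.

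This gap raises a worst-case question. Can a deterministic summary of fixed size, roughly linear in $k$ and free of the curse of dimensionality, remain a coreset forever? We show that it can.

**Related Work.** Offline coresets can have size independent of $n$ and $d$ [6, 11]. Deterministic constructions include [3, 7, 16, 17]. They are turned into streaming algorithms by merge & reduce [4], which costs a power of $\log n$.

In this way, Cohen-Addad, Saulpic and Schwiegelshohn [7] obtain deterministic memory $O(k^2d\,\varepsilon^{-O(z)}\log^{O(z)}n)$. Searching exhaustively for the smallest coreset in each reduction makes the dependence on $k$ nearly linear, but the logarithms remain. Every published deterministic streaming coreset that we know of has a size bound that grows with $n$.

With randomization, this dependence was first reduced to $\operatorname{poly}(\log\log n)$ [9]. It was then removed [8, 20], giving $\tilde O(kd/\varepsilon^4)$ words for $k$-means. These algorithms rest on online sensitivity sampling.

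Deterministic mergeable summaries [2] of size independent of $n$ are known for some other problems. Examples are frequent items [18], covariance matrices [13] and quantiles over a bounded universe [19]. For quantiles, deterministic comparison-based summaries must grow with $\log n$ [10], whereas summaries that use the structure of the universe need not [15, 19]. Our summary also uses points outside the input.

**Our Contribution.** Our main result is a deterministic, fully mergeable coreset with offset of size $k\cdot(d\log(2k)/\varepsilon)^{O(1)}$ (Theorem 5). Compared with the bound for BICO, the factor $\log n$ disappears and the dependence on $d$ becomes polynomial. The dependence on $k$ is optimal up to logarithmic factors, since $k$ distinct points must be stored exactly. On integer inputs, every stored number fits into a word of logarithmic length (Corollary 10).

Section 4 treats high Euclidean dimension. For $1\le z\le2$, Theorem 11 replaces the powers of $\log n$ in the bound of [7] by powers of $\log(2kd)$. For $k$-means in real arithmetic, Theorem 12 makes the coreset size independent of $d$ as well. These are results about space only, and our exponents are large.

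Several ingredients are borrowed:

- Charging all stored items equally is the idea of Misra and Gries [18], in the weighted form used for caching [21].
- Nested samples with short conflict lists come from randomized computational geometry [5].
- Offsets are from [11].
- Theorem 12 builds on Frequent Directions [13].

Our two main steps are an *exchange* operation, which replaces the exponential packing bound by a polynomial one, and a potential function that lets weight move between scales in both directions without accumulating error.

## 2 Preliminaries

**The clustering problem.** Fix $z\ge1$ and a norm on $\mathbb R^d$ with $\|x\|_\infty\le\|x\|\le\|x\|_1$. All $\ell_p$ norms satisfy this condition. By Auerbach's lemma, every norm does in suitable coordinates. For a multiset $P$ and a nonempty set $C$ of at most $k$ centers, let
$$\operatorname{cost}(P,C)=\sum_{p\in P}\operatorname{dist}(p,C)^z.$$
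We write $\operatorname{cost}_w$ for the weighted sum. With the Euclidean norm, $z=2$ is $k$-means and $z=1$ is $k$-median. Throughout, $0<\varepsilon\le1/2$, logarithms are binary, and constants in $O(\cdot)$ depend only on $z$.

**Coresets.** We use the following notion.

**Definition 1** ([11])**.** *A weighted set $(S,w)$ together with an offset $b\ge0$ is a $(k,\varepsilon)$-coreset of $P$ if, for every set $C$ of at most $k$ centers,*
$$|\operatorname{cost}_w(S,C)+b-\operatorname{cost}(P,C)|\le\varepsilon\operatorname{cost}(P,C).$$

A summary is *fully mergeable* if its guarantees hold after any sequence of insertions and merges. An update may use real arithmetic, evaluations of the norm and unrestricted scratch space. We count what is stored when it finishes.

**Tools.** We need two standard facts and a sampling lemma.

**Fact 2** (Hoeffding)**.** *A sum of independent variables with ranges of lengths $a_i$ exceeds its mean by more than $u$ with probability at most $\exp(-2u^2/\sum a_i^2)$.*

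Order $C=\{c_1,c_2,\dots\}$ by farthest-first traversal [14]. Put $\lambda_1=\infty$ and $\lambda_i=\operatorname{dist}(c_i,\{c_1,\dots,c_{i-1}\})$. Let $C_a=\{c_i:\lambda_i>a\}$.

**Fact 3.** *Every center is within distance $a$ of $C_a$. If two centers are at distance at most $a$, then the later one has $\lambda_i\le a$.*

A *table* over a finite set $U$ is a collection of $\nu\ge1$ disjoint ordered lists of elements of $U$. Once the elements have ranks, we call an element *exposed* if no element of larger rank precedes it in its list.

**Lemma 4.** *Let $|U|=N$ and let $J\ge\log N+2$ be an integer. Consider a finite family of tables named by the words of a prefix-free binary code. There is a rank function $U\to\{0,\dots,J-1\}$ with the following property. For every $j$, a table with $\nu$ lists and a name of length $l$ has at most $l+3\nu J$ exposed elements of rank $j$.*

*Proof.* Let $U_0=U$. Form $U_{j+1}$ by keeping each element of $U_j$ independently with probability $1/2$. The rank of an element is the last $j$ for which it lies in $U_j$. We have $U_J\ne\emptyset$ with probability at most $1/4$.

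Fix a table and $j$, and condition on $U_j$. Suppose that at least $s=l+3\nu J$ elements of rank $j$ are exposed. Then there are $s_1,\dots,s_\nu\in\{0,\dots,N\}$ with sum $s$ such that the first $s_i$ members of $U_j$ in list $i$ were all dropped. This has probability at most $(N+1)^\nu2^{-s}\le2^{-l}4^{-J}$. By Kraft's inequality, the sum over all tables and all $j<J$ is at most $J4^{-J}\le1/4$. ∎

## 3 Combining Misra–Gries and Coresets

A summary that groups points under a common cost threshold meets two obstacles.

The first is the number of scales. Place $4^i$ points at position $2^{-i}$ on a line, for $i=1,2,\dots$. All these scales contribute equally to the squared distance from the origin, and there can be $\Theta(\log n)$ of them. However, a given set of $k$ centers needs fine resolution in only about $k$ places, where a place is a location together with a scale. We do not know which places these are, so we spread the error evenly over everything we store.

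The second obstacle is that one place contains exponentially many grid points. We therefore give grid points ranks. Whenever too many are occupied, some of their weight can be moved to points of higher rank with almost no effect on any solution. There are only about $d$ ranks, so these moves cannot be repeated often.

**The basic algorithm.** For sufficiently large constants $c_1,c_2$, set
$$M=\lceil c_1/\varepsilon^2\rceil,\qquad J=\lceil c_2\,d\log(2kdM)\rceil,\qquad \tau=\frac1{12J}.$$
Let $\Lambda$ be the least power of two with $\Lambda\ge(JM^{3z})^4$, and put
$$H=2k\log\Lambda,\qquad L=12dH\Lambda,\qquad N=L^d .$$
Since $\log N=O(d\log(2kdM)+d\log c_2)$, we can choose $c_2$ so that $J\ge\log N+2$. In the estimates below, hidden constants do not depend on $c_1$, which is chosen last. We will later fix a number $K=k\,(JM)^{O(1)}$. Put $m=KJM^{z+1}$.

A *site* is a pair $(x,r)$, where the *scale* $r$ is an integer power of two and $x\in(r/d)\mathbb Z^d$. Its *label* is $dx/r \bmod L$, an element of $U=\mathbb Z_L^d$. Its *rank* is the rank of its label, under a fixed rank function specified below. Its *neighborhood* consists of the sites $(y,r)$ with $\|x-y\|\le8Mr$.

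Let $[x]_r$ be the result of rounding each coordinate of $x$ toward zero to a multiple of $r/d$. Then $\|x-[x]_r\|\le r$. If $(x,r)$ is a site, then also $\|x-[x]_{2r}\|\le r$.

The summary has three parts:

- an offset $b$, initially zero;
- *raw* input points with multiplicities;
- *features*, which are sites carrying a nonnegative *unpaid* weight and a nonnegative *paid* weight.

Weights at the same site are always added. The coreset $(S,w)$ consists of the raw points and of the feature locations with their total weights.

An insertion adds a raw point. A merge adds the three parts of two summaries. In both cases we then call Algorithm 1.

```
Algorithm 1: Rebuilding after an insertion or a merge

1 if the raw points occupy more than k locations then Open;
2 loop
3     Delete all features of total weight zero;
4     if some feature has no unpaid weight then Raise it;
5     else if the neighborhoods of at most H features together
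           contain more than K features then Exchange;
6     else if there are more than m features then Charge;
7     else stop;
```

*Open.* Let $W$ be the total multiplicity of the raw points, and let $\delta_0$ be the smallest distance between two raw locations. Let $r$ be the largest power of two with $r\le\delta_0/(\Lambda W^2)$. Turn each raw point $p$ into unpaid weight at $([p]_r,r)$.

*Raise.* Move the weight of $(x,r)$ to $([x]_{2r},2r)$, where it becomes unpaid.

*Exchange.* Move weight to sites of higher rank so that the number of features decreases. Lemma 8 gives the details.

*Charge.* A feature $(x,r)$ is *covered* if there is a feature $(y,r')$ with $\|x-y\|\le2Mr$ and $r'\le r/\Lambda$. Its *cover* is such a feature of smallest scale. To *pay* means to turn unpaid weight into paid weight. For a common value $\delta>0$, all features act simultaneously:

- An uncovered feature $(x,r)$ pays weight $\delta/r^z$.
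- A covered feature $(x,r)$ sends unpaid weight $\delta/r^z$ to its cover $(y,r')$, where it arrives unpaid. The offset increases by $\|x-y\|^z\,\delta/r^z$, and the cover pays weight $(r/r')^{3/4}\,\delta/r^z$.

Every unpaid weight decreases strictly with $\delta$. We take the largest $\delta$ that keeps all of them nonnegative.

**Theorem 5.** *For every fixed $z\ge1$ and every norm as above, Algorithm 1 maintains a deterministic, fully mergeable $(k,\varepsilon)$-coreset with offset that has*
$$k\cdot\big(d\log(2k)/\varepsilon\big)^{O(1)}$$
*points. The coreset lies in every box $\prod_i[-\Delta_i,\Delta_i]$ that contains the input.*

The rest of this section proves the theorem.

**The potential.** Fix a center set $C$ and a sign $\sigma\in\{-1,1\}$. Write $\rho(x)=\operatorname{dist}(x,C)$. For $t\in[1/2,2/3]$, define
$$h(x,r)=r^{1/2}(\rho(x)+r)^{z-1/2},\qquad
\varphi_t(x,r)=\sigma\rho(x)^z+\varepsilon(\rho(x)+r)^z-\varepsilon t\,h(x,r).$$
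Since $r^z\le h(x,r)\le(\rho(x)+r)^z$, we have
$$\varphi_t(x,r)\ge\sigma\rho(x)^z+\tfrac\varepsilon3(\rho(x)+r)^z.\tag{1}$$
The value $\varphi_t$ decreases in $t$. Its derivative with respect to $\rho$ is at most $3z(\rho+r)^{z-1}$ in absolute value.

Let $t_j=1/2+2j\tau$, so that $t_J=2/3$. One unit of weight has the following potential.

| State of the unit | Potential |
|---|---|
| raw at $p$ | $(\sigma+\varepsilon)\rho(p)^z$ |
| unpaid at $(x,r)$ of rank $j$ | $\varphi_{t_j}(x,r)$ |
| paid at $(x,r)$ of rank $j$ | $\max\{\varphi_{t_j+\tau}(x,r),\ \varphi_{1/2}([x]_{2r},2r)\}$ |

Let $\Phi$ be the total potential of all weight, plus $\sigma b$. We show that none of the four operations increases $\Phi$, for any $C$ and $\sigma$. Insertions and merges simply add potentials. Together with (1), this gives
$$\sigma\big(\operatorname{cost}_w(S,C)+b\big)+\frac\varepsilon3\sum_{\text{features}}w(x,r)\,r^z\ \le\ \Phi\ \le\ (\sigma+\varepsilon)\operatorname{cost}(P,C).\tag{2}$$
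The two choices of $\sigma$ then yield the coreset property.

Call a site $(x,r)$ *far* if $\rho(x)>Mr$, and *near* otherwise.

**Lemma 6.** *Paying one unit changes $\Phi$ by $-\varepsilon\tau h(x,r)$ at a far site and by at most $O((Mr)^z)$ at a near site. Raise and Open do not increase $\Phi$.*

*Proof.* At a near site, all terms are $O((Mr)^z)$. Now let $(x,r)$ be far. Then
$$r(\rho(x)+r)^{z-1}\le M^{-1/2}h(x,r).\tag{3}$$
Put $x^+=[x]_{2r}$. From $\rho(x^+)+2r\ge\rho(x)+r$ we get $h(x^+,2r)\ge\sqrt2\,h(x,r)$. By (3),
$$\varphi_{1/2}(x^+,2r)-\varphi_{2/3}(x,r)\le\Big(O(M^{-1/2})-\varepsilon\big(\tfrac{\sqrt2}2-\tfrac23\big)\Big)h(x,r)\le0 .$$
So the paid potential equals $\varphi_{t_j+\tau}(x,r)$, which proves the first claim.

A raised unit has potential at most $\varphi_{1/2}(x^+,2r)$. This is at most its previous, paid potential.

For Open, let $x=[p]_r$. One unit changes its potential by at most
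$$O\big(r(\rho(x)+r)^{z-1}\big)-\varepsilon h(x,r)/2.$$
This is $O((Mr)^z)$ at a near site. At a far site it is at most $-\varepsilon h(x,r)/4$, by (3).

Two raw locations share a nearest center, so one of them has $\rho(p)\ge\delta_0/2\ge\Lambda W^2r/2$. Its site is far and has $h(x,r)\ge W(\Lambda/2)^{1/2}r^z$. The decrease for this one unit exceeds the total increase $O(WM^zr^z)$ at near sites. ∎

**Lemma 7.** *Charge does not increase $\Phi$.*

*Proof.* Call a feature $(x,r)$ *critical* if two centers within distance $3Mr$ of $x$ are more than $r/M$ apart. Call it *bad* if it is critical, or if it is both near and uncovered.

*Step 1: at most $K$ features are bad.* Fix a center $c$, and consider the uncovered features $(x,r)$ with $\|x-c\|\le Mr$. Their scales differ by factors smaller than $\Lambda$, since otherwise the coarser one would be covered. So they have at most $\log\Lambda$ scales. Those of one scale lie in the neighborhood of any one of them. Over all centers, this takes at most $k\log\Lambda$ neighborhoods.

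Now let $(x,r)$ be critical. By Fact 3, two distinct members of $C_{r/(2M)}$ lie within distance $4Mr$ of $x$. The later one, $c_i$, has $r/(2M)<\lambda_i\le8Mr$. For a given $i$, at most $\log\Lambda$ scales satisfy these inequalities. For each such scale, the features within distance $4Mr$ of $c_i$ lie in the neighborhood of any one of them.

So $H$ neighborhoods contain all bad features. Since line 5 did not apply, there are at most $K$ of them.

*Step 2: the action of any feature changes $\Phi$ by at most $O(M^z)\delta$, and by at most $-\varepsilon\tau\delta$ if the feature is not bad.* For uncovered features, this is Lemma 6. Let $(x,r)$ have the cover $(y,r')$, and let $\pi$ be the change caused by paying one unit at the cover. The change per unit sent is
$$E=\varphi_{t'}(y,r')-\varphi_t(x,r)+\sigma\|x-y\|^z+(r/r')^{3/4}\pi$$
for some $t,t'\in[1/2,2/3]$. The feature sends $\delta/r^z$ units.

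*Case A: $\rho(y)>r/M$.* Put $u=r^{1/2}\rho(y)^{z-1/2}\ge r^z/M^z$. The cover is far, so Lemma 6 gives
$$(r/r')^{3/4}\pi\le-\varepsilon\tau(r/r')^{1/4}u\le-\varepsilon M^{3z}u/12 .$$
We have $\|x-y\|\le2Mr$ and $\rho(x)+r\le4M^2\rho(y)$. Hence the other terms of $E$ sum to at most
$$O\big(Mr\,(M^2\rho(y))^{z-1}\big)+h(x,r)=O(M^{2z})\,u .$$
Since $\varepsilon M\ge c_1$, we obtain $E\le-M^{2z}u\le-r^z$.

*Case B: $\rho(y)\le r/M$.* Here $\varphi_{t'}(y,r')\le O(r^z/M)$. Lemma 6 gives
$$(r/r')^{3/4}\pi\le O(M^z\Lambda^{-1/4}r^z)=O(r^z/M).$$
Since $\rho(x)\le3Mr$, we always have $E\le O((Mr)^z)$.

Suppose that the feature is not critical. The centers nearest to $x$ and to $y$ both lie within distance $3Mr$ of $x$, so they are at most $r/M$ apart. Thus $\big|\|x-y\|-\rho(x)\big|\le2r/M$. By (1),
$$E\le\big(O(1/M)-\varepsilon/3\big)(\rho(x)+r)^z\le-\varepsilon r^z/4 .$$

*Step 3: summation.* The total change is at most $\delta\big(K\cdot O(M^z)-(m-K)\varepsilon\tau\big)$. This is negative, because $(m-K)\varepsilon\tau\ge c_1KM^z/24$. ∎

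**The Exchange Algorithm.** We first fix the ranks and $K$. Put
$$\eta=\Lambda^{-z-1},\qquad B=3(2\Lambda)^z,\qquad\gamma=\varepsilon\tau/4,\qquad T=\lceil8B^2\gamma^{-2}\ln(4HN)\rceil .$$
A *local query* describes the potential near a group of sites, normalized to scale 1. It consists of the following data, with all coordinates in $[-3L,3L]$:

- a sequence of $1\le\nu\le H$ *midpoints* in $(1/d)\mathbb Z^d$, some of them flagged as *remote*;
- an axis-parallel box with corners in $(1/d)\mathbb Z^d$;
- $g\le k$ centers in $(\eta/d)\mathbb Z^d$, with $g\ge1$ unless all midpoints are remote;
- a sign $\sigma$ and an index $j<J$.

The *region* of a midpoint consists of the sites of scale 1 in the box that lie within distance $8M$ of this midpoint and of no earlier one. We admit only local queries in which all these sites have distinct labels.

The *function* of a local query is zero on remote regions. On the other regions it is $\varphi_{t_j+\tau}(\cdot,1)$, evaluated with the $g$ centers.

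One point takes $O(d\log L)=O(J)$ bits to describe. So local queries have a prefix-free code with word lengths $O((\nu+g)J)$.

Any $T$ local queries with the same midpoints and box define a table over $U$: list the labels of each region in increasing order of the sum of the $T$ functions, with ties broken in a fixed way. Name this table by concatenating the $T$ code words. Our rank function is the first one, in a fixed order, that satisfies Lemma 4 for this family. It does not depend on the data and need not be stored.

Finally, for a sufficiently large constant $c_3$, put
$$\ell=c_3HJ,\qquad s=T\ell+3HJ,\qquad K=2sJ .$$
Then $K=k\,(JM)^{O(1)}$, as promised.

**Lemma 8.** *Suppose that at most $H$ neighborhoods together contain more than $K$ features. Then weight can be moved within these neighborhoods so that the number of features decreases and $\Phi$ does not increase for any $C$ and $\sigma$. No weight leaves the smallest origin-centered axis-parallel box that contains the features.*

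*Proof.* Some rank $j$ is shared by more than $2s$ of these features. Intersect the neighborhoods with the box, and remove from each one the sites of earlier ones. This gives disjoint regions. Their union $Y$ has at most $HN$ sites.

Join two neighborhoods of the same scale $r$ if their midpoints are within distance $10\Lambda r$. Call the connected components *blocks*. A block has diameter less than $12H\Lambda r=Lr/d$, so its sites have distinct labels.

Scale each block by $1/r$. Then translate it by a vector of $(L/d)\mathbb Z^d$ so that its first midpoint lies in $[0,L/d)^d$. This preserves labels and, after clipping the box, identifies the regions of the block with those of a local query.

Let $Q$ be the set of functions $Y\to[-B,B]$ that are given by one such local query per block, with total code length at most $\ell$. Then $|Q|\le2^\ell$.

*Step 1: $Q$ controls the potential.* We claim that for every $C$ and $\sigma$ there is a $q\in Q$ with the following property. Let $x,x'$ be sites in one region of scale $r$, where $x$ has rank $j$ and $x'$ has larger rank. Move weight $r^{-z}$, paid or unpaid, from $x$ to the unpaid weight of $x'$. Then $\Phi$ changes by at most
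$$q(x')-q(x)-2\gamma.\tag{4}$$

To define $q$, flag a midpoint as remote if its distance from $C$ exceeds $\Lambda r$. For a block of scale $r$, keep the members of $C_{\eta r}$ that lie within distance $3\Lambda r$ of one of its midpoints. Round them to the grid of the local query.

By Fact 3, each midpoint is this close to at most one member of $C_{6\Lambda r}$. Every other kept center has $\eta r<\lambda_i\le6\Lambda r$. For a given $i$, this holds at $O(\log\Lambda)$ scales. At each scale, $c_i$ is kept by at most one block. So all blocks together keep $H+O(k\log\Lambda)=O(H)$ centers, and the total code length is at most $\ell$.

On a region that is not remote, the nearest center of every site lies within distance $2\Lambda r$ of the midpoint. The kept centers therefore reproduce $\rho$ up to $2\eta r$. With $t=t_j+\tau$, it follows that $|q|\le B$ and
$$|q-r^{-z}\varphi_t|\le O(\eta\Lambda^{z-1})\le\gamma$$
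on such a region. In particular, $q\in Q$.

The move changes $\Phi$ by at most
$$r^{-z}\big(\varphi_t(x',r)-\varphi_t(x,r)-4\gamma\,h(x',r)\big).$$
Since $h(x',r)\ge r^z$, this proves (4) on regions that are not remote. On a remote region, $\rho(x')\ge\Lambda r/2$ and $\|x-x'\|\le16Mr$. Therefore
$$|\varphi_t(x',r)-\varphi_t(x,r)|\le O(M\Lambda^{-1/2})\,h(x',r)\le2\gamma\,h(x',r),$$
and (4) holds with $q=0$.

*Step 2: a move that is good for all of $Q$.* Let $X$ be the set of features of rank $j$ in $Y$, and suppose that $|X|>s$. Call $(x,x')$ a *pair* if $x\in X$ and $x'$ is a site of larger rank in the same region.

Let $\bar q$ be any convex combination of members of $Q$. Sample $T$ members according to its coefficients. By Fact 2, their average $\hat q$ differs from $\bar q$ by more than $\gamma/2$ at a given site with probability at most
$$2\exp\big(-T\gamma^2/(8B^2)\big)\le1/(2HN).$$
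So some sample is within $\gamma/2$ of $\bar q$ on all of $Y$.

This sample defines one table per block. The names have total length at most $T\ell$, and there are at most $H$ lists. By Lemma 4, at most $s$ sites of rank $j$ are exposed. Hence some $x\in X$ is not exposed. This gives a pair with $\hat q(x')\le\hat q(x)$, and so $\bar q(x')-\bar q(x)\le\gamma$.

By the minimax theorem, there is a probability distribution $\mu$ on pairs with
$$\mathbb E_\mu[q(x')-q(x)]\le\gamma\qquad\text{for all }q\in Q.$$
Move weight $\alpha\,\mu(x,x')\,r^{-z}$ along every pair, with $\alpha$ as large as the weights allow. At least one member of $X$ loses all its weight and is deleted. Repeat until $|X|\le s$. This removes more than $s$ features.

*Step 3: few destinations.* Measure moved weight of scale $r$ in units of $r^{-z}$. Let $A$ be the total amount moved in Step 2, and let $A_i$ be the amount moved in region $i$.

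In region $i$, draw $\lceil T\ell A_i/A\rceil$ independent samples from the distribution of destinations. Send the amount $A_i$ to these samples in equal shares, instead of to the original destinations. There are at most $T\ell+H\le s$ samples in total, and each carries at most $A/(T\ell)$.

Fix $q\in Q$. By Fact 2, the weighted sum of $q$ over the destinations increases by more than $\gamma A$ with probability at most
$$\exp\big(-\gamma^2T\ell/(2B^2)\big)<2^{-\ell}.$$
So some outcome works for all $q\in Q$, and the algorithm finds one by exhaustive search. By (4), the total change of $\Phi$ is at most $\gamma A+\gamma A-2\gamma A=0$. More than $s$ features were removed, and at most $s$ were created. ∎

**Termination and Space.** It remains to show that the loop stops. Suppose that there are at most $n$ input points, all in $[-\Delta,\Delta]^d$. Put $R=6nd\Delta/\varepsilon$. The algorithm does not need to know these values.

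**Lemma 9.** *All scales are smaller than $2\Lambda R$, and Algorithm 1 terminates.*

*Proof.* Rounding is toward zero, Charge moves weight only to existing features, and Exchange respects the bounding box. So all features stay in every origin-centered axis-parallel box that contains the input.

The operations conserve weight. If there are features, their total weight is therefore at least 2. Apply (2) with $\sigma=1$ and $C=\{0\}$. Even with total weight only 1, it shows that the smallest scale is at most $R$.

A feature of scale at least $\Lambda R$ is consequently covered. It is never a cover, because every coarser feature has all features in range and chooses one of smallest scale. So it never obtains paid weight and is never raised. This proves the bound on the scales.

Inside the loop, the number of features never increases. It decreases with every Exchange and every deletion, so these occur finitely often. Between them there are finitely many Raise steps, because the scales are bounded. Every Charge is followed by a deletion or a Raise. ∎

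*Proof of Theorem 5.* Lemmas 6, 7 and 8 establish (2), and hence the coreset property. Lemma 9 and its proof give termination and the statement about boxes. When the algorithm stops, there are at most $k$ raw locations and at most $m=k\,(JM)^{O(1)}$ features. ∎

The next statement shows that no information is hidden in long numbers.

**Corollary 10.** *Suppose that the input consists of at most $n$ points from $\{-\Delta,\dots,\Delta\}^d$, where $n$ and $\Delta$ are known. Then the summary of Theorem 5 can be kept in $k\,(d\log(2k)/\varepsilon)^{O(1)}$ words of $O(\log(n\Delta kd/\varepsilon))$ bits.*

*Proof.* All scales lie between $1/(2\Lambda n^2)$ and $2\Lambda R$, so scales and coordinates have the stated length. After each insertion or merge, round the feature weights and the offset down to multiples of a value $u$.

Rounding matters only if there are features. In that case $P$ has more than $k$ distinct integer points, so $\operatorname{cost}(P,C)\ge2^{-z}$. Also, $\rho(x)\le\rho(p)+2d\Delta$ for every feature location $x$ and every $p\in P$. One rounding therefore changes $\Phi$ by at most
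$$O\big(mu(\Lambda R)^z\big)\operatorname{cost}(P,C).$$

There are at most $2n$ roundings. Choose $u$ to be a sufficiently small constant times $\varepsilon/(nm(\Lambda R)^z)$. Then (2) holds with $2\varepsilon$ on the right, and less than one unit of weight is lost. The proof of Lemma 9 still applies. Weights are at most $n$, and (2) gives $b\le2n(d\Delta)^z$. Finally, replace $\varepsilon$ by $\varepsilon/2$. ∎

## 4 High Dimensions

In this section the norm is Euclidean. Because Theorem 5 is polynomial in $d$, it can be combined with dimension reduction at polynomial cost.

**Fixed projections.** An adversary can defeat a single fixed projection, so we average over a family of them.

**Theorem 11.** *Let $1\le z\le2$. There is a deterministic, fully mergeable sketch with $k^2d\,(\log(2kd)/\varepsilon)^{O(1)}$ numbers that estimates $\operatorname{cost}(P,C)$ within a factor $1\pm\varepsilon$ for every set $C$ of at most $k$ centers. Under the assumptions of Corollary 10, each number fits into a word.*

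*Proof.* Assume that $\varepsilon\le1/4$. For a large constant $c$, let
$$d'=\lceil c\,\varepsilon^{-2}\log(2k/\varepsilon)\rceil,\qquad F=\lceil c\,kd\,\varepsilon^{-1}\log(2d/\varepsilon)\rceil.$$
Draw $d'\times d$ matrices $G_1,\dots,G_F$ with independent uniform entries $\pm1/\sqrt{d'}$. For a unit vector $v$, we have $\big|\|G_iv\|^2-1\big|>\varepsilon$ with probability at most $2\exp(-d'\varepsilon^2/12)\le\varepsilon/(6k)$ [1].

By the Chernoff bound, more than $\varepsilon F/k$ of the matrices fail on $v$ with probability at most $2^{-\varepsilon F/k}$. Applying [1] to the stacked matrix, the average of $\|G_iv\|^2$ exceeds $1+\varepsilon$ with probability at most $2\exp(-Fd'\varepsilon^2/12)$.

Take a union bound over an $(\varepsilon/\sqrt d)$-net of the unit sphere with at most $(3\sqrt d/\varepsilon)^d$ points. Each $G_i$ has operator norm at most $\sqrt d$. So we can fix matrices such that, for every vector $v$,

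- $\|G_iv\|\ge(1-2\varepsilon)\|v\|$ for all but $\varepsilon F/k$ indices $i$, and
- $\frac1F\sum_i\|G_iv\|^2\le(1+2\varepsilon)^2\|v\|^2$.

Fix $p$ and $C$. Apply the first property to the vectors from $p$ to all centers. Apply the second, together with Jensen's inequality, to the vector from $p$ to its nearest center. This gives
$$(1-\varepsilon)(1-2\varepsilon)^z\operatorname{dist}(p,C)^z\le\frac1F\sum_i\operatorname{dist}(G_ip,G_iC)^z\le(1+2\varepsilon)^z\operatorname{dist}(p,C)^z .$$

Maintain the summary of Theorem 5 for each $G_iP\subset\mathbb R^{d'}$, and average their estimates for $G_iC$. The matrices $\sqrt{d'}\,G_i$ are integral, so Corollary 10 applies to integer inputs. Rescaling $\varepsilon$ completes the proof. ∎

**A moving subspace.** For $k$-means, we run Frequent Directions [13] and carry a coordinate system along with its subspace. Each point receives low-dimensional coordinates on arrival, and these are never changed.

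**Theorem 12.** *For Euclidean $k$-means there is a deterministic streaming algorithm that maintains a $(k,\varepsilon)$-coreset with offset of size $(k/\varepsilon)^{O(1)}$. It stores $O(kd/\varepsilon^2)+(k/\varepsilon)^{O(1)}$ real numbers.*

*Proof.* Let $D=k+\lceil k/\varepsilon^2\rceil$. We may assume that $d\ge D$. We keep a positive semidefinite matrix $A_i$ of rank less than $D$ in factored form, starting from $A_0=0$.

When $p_i$ arrives, choose a $D$-dimensional subspace that contains $p_i$ and the range of $A_{i-1}$. Let $\Pi_i$ be the orthogonal projector onto it. Let $\delta_i$ be the smallest eigenvalue of $A_{i-1}+p_ip_i^\top$ on this subspace, and set
$$A_i=A_{i-1}+p_ip_i^\top-\delta_i\Pi_i.\tag{5}$$
Choose a $D\times d$ matrix $V_i$ with $V_i^\top V_i=\Pi_i$ that agrees with $V_{i-1}$ on the range of $A_{i-1}$. Insert $(V_ip_i,0)\in\mathbb R^{D+1}$ into the summary of Theorem 5. Only the current $A_i$, the current $V_i$ and this summary are stored.

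All points of the summary have last coordinate zero. At time $n$, we output them after mapping their first $D$ coordinates by $V_n^\top$. The result is a coreset of the multiset $P'=\{V_n^\top V_ip_i: i\le n\}$, because a center $c\in\mathbb R^d$ corresponds to the center $(V_nc,\|c-\Pi_nc\|)\in\mathbb R^{D+1}$. It remains to compare $P'$ with $P$.

Let $X$ and $X'$ have the points of $P$ and $P'$ as rows, and put $\delta=\sum_i\delta_i$. Sum (5) once directly and once after conjugation by $V_i$. Both sums telescope, and we obtain
$$X^\top X=A_n+\sum_i\delta_i\Pi_i,\qquad X'^\top X'=A_n+\delta\,\Pi_n.\tag{6}$$
Hence $\|X\|_F=\|X'\|_F$ and $\|X^\top X-X'^\top X'\|_2\le\delta$.

Next we show that $\|X-X'\|_2\le2\sqrt\delta$. Let $a\in\mathbb R^n$ be a unit vector. By (5), the matrices $[A_{i-1}^{1/2},\,p_i]$ and $[A_i^{1/2},\,\sqrt{\delta_i}\,\Pi_i]$ map their unit balls onto the same ellipsoid. Starting from $v_0=0$, we can therefore choose $v_i,g_i$ with
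$$A_{i-1}^{1/2}v_{i-1}+a_ip_i=A_i^{1/2}v_i+\sqrt{\delta_i}\,\Pi_ig_i,\qquad\|v_i\|^2+\|g_i\|^2\le\|v_{i-1}\|^2+a_i^2 .$$
Sum these equations once directly and once after multiplication by $V_i$. This gives
$$X^\top a=A_n^{1/2}v_n+\sum_i\sqrt{\delta_i}\,\Pi_ig_i,\qquad X'^\top a=A_n^{1/2}v_n+V_n^\top\sum_i\sqrt{\delta_i}\,V_ig_i .$$
Since $\sum_i\|g_i\|^2\le1$, both sums have norm at most $\sqrt\delta$. The claim follows.

Now fix $C$, and let $\Gamma$ be the orthogonal projector onto its span. By (6),
$$\operatorname{cost}(P,C)\ge\|X\|_F^2-\|X\Gamma\|_F^2\ge(D-k)\delta\ge k\delta/\varepsilon^2 .$$
Let $Z$ be any matrix whose $n$ rows are centers from $C$. Then
$$\operatorname{cost}(P,C)\le\|X-Z\|_F^2=\|X\|_F^2-\|X\Gamma\|_F^2+\|X\Gamma-Z\|_F^2 .$$
Replacing $X$ by $X'$ leaves the first term unchanged. It changes the second term by at most $k\delta$, and the square root of the third by at most $2\sqrt{k\delta}$. Thus $\|X'-Z\|_F^2=(1\pm O(\varepsilon))\|X-Z\|_F^2$. Minimizing over $Z$ and rescaling $\varepsilon$ proves the theorem. ∎

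**Remark.** Our memory bounds are nearly linear in $kd$, up to powers of $1/\varepsilon$, when $d$ is polylogarithmic in $k$. For $k$-means in real arithmetic, they are also nearly linear when $d$ exceeds a fixed power of $k/\varepsilon$. We do not obtain such a bound in the range between, where the randomized algorithms of [8, 20] do. We also leave open whether polynomial update time is possible.
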